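# A Computational Dichotomy for End-to-End Metric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance matrices, directions, trees and probability distributions can all be predicted by a network whose last layer is a weighted Fréchet mean. Existing guarantees for such networks either presuppose exact minimization of the training loss or stop at a stationary point. We determine in which geometries this layer can be learned efficiently, assuming only that it describes the conditional Fréchet mean correctly. On a complete Riemannian manifold, efficient learning by statistical queries is possible if and only if all weighted Fréchet means are unique. In a polyhedral Hadamard space it is possible if and only if the space is a convex subset of Euclidean space. In the tractable cases, gradient training of a residual network converges to the Bayes risk, and a polynomial-time algorithm attains the optimal rate $n^{-1/2}$ uniformly in the input dimension and the number of anchors. In all other cases, excess risk $\epsilon$ requires query complexity $\exp(c\epsilon^{-1/13})$ on instances for which polynomially many observations suffice. A polynomial-time learner of any kind would then solve learning parity with noise. Nonpositive curvature is neither necessary nor sufficient: Bures–Wasserstein space is tractable, while phylogenetic tree space is not.

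## 1 Introduction

The outputs of many prediction problems are objects that can be compared but not added. Brain connectivity is recorded as a covariance matrix, an orientation as a point on a sphere, and an evolutionary history as a tree. The regression target for such data is the conditional Fréchet mean, the point that minimizes the conditional expected squared distance to the output (Petersen and Müller, 2019).

Zhou, Iao and Müller (2026) proposed E2M, a single architecture for all these problems. A network assigns softmax weights to a list of anchors and predicts their weighted Fréchet mean. Their approximation theorem assumes that this mean is unique for every weight vector. Their optimization theorem shows that training approaches a stationary point when the output space is a Hadamard space, that is, complete and globally nonpositively curved. They leave open which optimization and statistical guarantees survive without uniqueness or geodesic convexity.

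A stationary point need not predict well, so a prior question arises: for which output spaces can *any* efficient method learn this model? Hidden layers are hard to learn even for scalar outputs. To isolate the effect of geometry, we treat the input as a given representation and study the last layer. We assume that the layer gives the correct conditional Fréchet mean, and we allow arbitrary bounded noise around it.

Two examples show that the answer does not follow the sign of the curvature. Three segments joined at an endpoint form the simplest non-flat Hadamard space. Means there are unique and Lipschitz in the weights, yet learning the layer is as hard as learning parity with noise. Covariance matrices under the Bures–Wasserstein (BW) metric fall outside the Hadamard theory, yet the layer can be learned in polynomial time at the Euclidean rate.

The paper makes three contributions.

- **A classification.** A complete Riemannian manifold is tractable exactly when it satisfies the uniqueness assumption of E2M. This is also exactly when the E2M loss, as a function of the weights, has no spurious stationary points. A polyhedral Hadamard space is tractable exactly when it is a Euclidean convex set (Theorem 11 and Proposition 12).
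- **Algorithms for the tractable spaces.** After $T$ gradient steps with batch size $b$, a residual network has excess risk $O(1/T+1/\sqrt b)$. A second algorithm attains the minimax rate in polynomial time. Neither needs regularity of the conditional law as a function of the input (Theorem 5).
- **Lower bounds for the remaining spaces.** These are exponential in a power of $1/\epsilon$ and hold whatever architecture the learner uses. They are unconditional for statistical query algorithms and extend to all algorithms by a reduction from noisy parity (Theorem 8).

## 2 Related Work

**Regression with metric space-valued outputs.** Rates for local Fréchet regression were obtained by Petersen and Müller (2019) and Schötz (2022). Neural methods include those of Iao, Zhou and Müller (2025), Kim, Chen and Dubey (2025), and Matabuena, Luo and Madrid Padilla (2026). The last two give risk bounds for exact empirical minimizers. They control approximation error through regularity of every function $x\mapsto E[d^2(y,Y)\mid X=x]$, which goes beyond a model for the mean. Computational work, such as Altschuler et al. (2021) and Zhou and Uribe (2026), concerns evaluating a mean whose weights are given. We know of no earlier classification of output spaces by the complexity of learning.

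**Geometry of Fréchet means.** Means are unique in Hadamard spaces (Sturm, 2003) and for data in small Riemannian balls (Afsari, 2011). Huckemann and Lytchak (2026) study how widespread nonuniqueness is on noncontractible manifolds. In singular spaces a mean can stay fixed while the distribution changes, a phenomenon called stickiness (Hotz et al., 2013). Our lower bound turns such insensitivity into computational hardness. Two devices in our geometric arguments come from this literature: moving atoms along extended geodesics (Ohta, 2012; Ahidar-Coutrix, Le Gouic and Paris, 2020), and adding an atom at a candidate mean (Tran, Eltzner and Huckemann, 2021).

**Learning with input-dependent noise.** A Euclidean neuron with a monotone Lipschitz link is efficiently learnable under mean-zero noise (Kakade et al., 2011). For halfspaces with input-dependent label noise, superpolynomial lower bounds are due to Chen et al. (2020), Diakonikolas and Kane (2022), Nasser and Tiegel (2022), and, under a lattice assumption, Diakonikolas et al. (2022). These are the closest precedents for Theorem 8. We borrow the use of monomial features from Diakonikolas and Kane, and the Fourier argument for query lower bounds from Blum et al. (1994). Our algorithms build on random Fourier features (Rahimi and Recht, 2007), residual boosting (Nitanda and Suzuki, 2018) and defensive forecasting (Vovk, Takemura and Shafer, 2005). The new ingredient in their analysis is Lemma 4.

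## 3 Preliminaries

Let $(\Omega,d)$ be a separable metric space. For a compactly supported probability measure $P$, write
$$F_P(y)=\int d^2(y,a)\,P(da),\qquad \mathcal M(P)=\operatorname*{arg\,min}_{y\in\Omega}F_P(y).$$
When $\mathcal M(P)$ is a single point we call it $\mu(P)$. Euclidean norms are written $|\cdot|$ and Frobenius norms $\|\cdot\|$.

**Example 1 (Manifolds).** A *complete manifold* is a smooth, connected, complete Riemannian manifold of positive finite dimension, without boundary. Examples are spheres, hyperbolic spaces, and symmetric positive-definite (SPD) matrices with the affine-invariant metric.

**Example 2 (Polyhedral spaces).** A *polyhedral Hadamard space* is a Hadamard space that is a locally finite Euclidean polyhedral complex with finitely many shapes of cells. Examples are finite metric trees, open books, and the tree space of Billera, Holmes and Vogtmann (2001).

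**Example 3 (Transport metrics).** The space $\mathcal W_2(\mathbb R^l)$ consists of distributions with finite second moment under the 2-Wasserstein metric. On nondegenerate centered Gaussians it induces the BW metric between SPD matrices,
$$d^2(y,a)=\operatorname{tr}y+\operatorname{tr}a-2\operatorname{tr}(a^{1/2}ya^{1/2})^{1/2}.$$

Fix a compact set $K\subset\Omega$ and a bound $B>0$. The learner is given anchors $a_1,\dots,a_k\in K$, with repetitions allowed. For $x\in\mathbb R^p$, the last layer of E2M forms the measure
$$W_x=\sum_{j=1}^k w_j(x)\delta_{a_j},\qquad w_j(x)=\frac{\exp(\theta_j^\top x+\beta_j)}{\sum_i\exp(\theta_i^\top x+\beta_i)},$$
and returns its Fréchet mean. Let $P_x$ denote the law of $Y$ given $X=x$.

**Definition 1 (Layer model).** The pair $(X,Y)$ follows the *layer model* if $|X|\le1$, $Y\in K$, and there are parameters with $|\theta_j|\le B$ and $|\beta_j|\le B$ such that $\mathcal M(P_X)=\mathcal M(W_X)\ne\emptyset$ almost surely.

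The model constrains only the mean, and $P_x$ need not resemble $W_x$. A measurable predictor $f$, of any form, has risk and excess risk
$$R(f)=E\,d^2(f(X),Y),\qquad \mathcal E(f)=R(f)-E\min_yF_{P_X}(y).$$

To obtain unconditional statements we use statistical queries (Kearns, 1998). A query of tolerance $\tau$ is a measurable function $\phi$ with values in $[-1,1]$, and the answer is any number within $\tau$ of $E\phi(X,Y)$. Learners may be adaptive and randomized. This covers gradient methods that tolerate small errors in bounded population gradients.

**Definition 2 (Tractability).** The space $\Omega$ is *tractable* if, for every $K$ and $B$, some learner achieves $\mathcal E\le\epsilon$ with probability at least $2/3$ under every layer model, with the number of queries and $1/\tau$ polynomial in $p$, $k$ and $1/\epsilon$.

For unrestricted algorithms we use *learning parity with noise* (LPN). An example is a pair $(\xi,L)$ with $\xi$ uniform on $\{0,1\}^r$. The task is to decide whether the labels are independent fair signs, or equal $\chi_S(\xi)=(-1)^{\sum_{j\in S}\xi_j}$, flipped with probability $1/4$, for a hidden random set $S$. The standard assumption is that no polynomial-size circuit can do so. The best known running time is $2^{O(r/\log r)}$ (Blum, Kalai and Wasserman, 2003).

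## 4 Methodology

The algorithms operate in the following class of spaces. Section 5 shows that it contains every complete manifold with unique means.

**Definition 3 (Regular space).** The space $\Omega$ is *regular* if it can be identified homeomorphically with a convex open subset of $\mathbb R^q$ so that:

- (R1) $d^2$ is smooth on $\Omega\times\Omega$.
- (R2) For finitely supported $P$, every critical point of $F_P$ is its unique minimizer and has a positive-definite Hessian.
- (R3) For every compact $K$ there are a compact $K'\subset\Omega$ and a Borel map $\pi:\Omega\to K'$ with $d(\pi(y),a)\le d(y,a)$ for all $y\in\Omega$ and $a\in K$.

We enlarge $K'$ so that it is convex and contains $K$. We write $g(y,a)=\nabla_yd^2(y,a)$, with the gradient taken in coordinates.

### 4.1 Residual Training

Let $\Xi=(\omega,\varphi,J)$ have independent components: $\omega\sim N(0,I_{p+q})$, $\varphi$ uniform on $[0,2\pi]$, and $J$ uniform on $\{1,\dots,k\}$. Define the feature
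$$\Phi_\Xi(x,y)=\cos\{\omega^\top(x,y)+\varphi\}\,g(y,a_J)\in\mathbb R^q .$$
A residual block maps a prediction $y$ to $y+V\Phi_\Xi(x,y)$, where $V$ is a $q\times q$ matrix. If the block is appended to a predictor $f$, the gradient of the risk at $V=0$ is
$$\Gamma_\Xi(f)=E\big[g(f(X),Y)\,\Phi_\Xi(X,f(X))^\top\big],$$
where the expectation is over $(X,Y)$. Each new block receives one gradient step.

**Algorithm 1.** Start from a constant $f_0\in K'$. For $t=1,\dots,T$:

1. Draw a fresh $\Xi_t$. Form an estimate $\hat\Gamma_t$ of $\Gamma_{\Xi_t}(f_{t-1})$, from a fresh batch of size $b$ or from $q^2$ statistical queries.
2. Set $f_t(x)=\pi\big(f_{t-1}(x)-\eta\,\hat\Gamma_t\Phi_{\Xi_t}(x,f_{t-1}(x))\big)$.

### 4.2 Defensive Forecasting

The second algorithm uses all the features at once, through the kernel
$$\kappa\big((x,y,a),(x',y',a')\big)=\frac{e^{-(|x-x'|^2+|y-y'|^2)/2}}{2k}\,\langle g(y,a),g(y',a')\rangle\sum_{j=1}^k\langle g(y,a_j),g(y',a_j)\rangle .$$

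**Algorithm 2.** Take $1/n$-nets $\mathcal Y$ of $K'$ and $\mathcal A$ of $K$, each with $O(n^q)$ points. For $t=1,\dots,n$, define
$$s_t(x,y,a)=\sum_{i<t}\kappa\big((x,y,a),(X_i,f_i(X_i),Y_i)\big),\qquad f_t(x)=\operatorname*{arg\,min}_{y\in\mathcal Y}\max_{a\in\mathcal A}s_t(x,y,a),$$
breaking ties in a fixed order. Return $\hat f=f_t$ for a uniformly random $t$.

## 5 Theory

We first analyze the algorithms, then give a geometric condition that forces hardness, and finally show that the two cases are exhaustive for Examples 1 and 2. All proofs are in Appendix A.

The learner does not know the noise, so it needs a direction that lowers $F_P$ for *every* law $P$ with the correct mean. The first lemma provides one. Its coefficients are bounded independently of the desired accuracy.

**Lemma 4.** *Let $\Omega$ be regular. There is a constant $C=C(\Omega,K,B)$ with the following property. Under any layer model there are matrices $U_\Xi$, measurable in $\Xi$ and with $\|U_\Xi\|\le C$, such that $h(x,y)=E_\Xi[U_\Xi\Phi_\Xi(x,y)]$ satisfies*
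$$\langle\nabla F_{P_x}(y),h(x,y)\rangle\ \ge\ F_{P_x}(y)-\min F_{P_x}$$
*for almost every $x$ and all $y\in K'$. In particular, $\mathcal E(f)\le C\,E_\Xi\|\Gamma_\Xi(f)\|$ for every predictor $f$ with values in $K'$.*

Small gradients therefore imply a small excess risk, which yields global guarantees.

**Theorem 5.** *Let $\Omega$ be regular. There are $\eta,C>0$, depending only on $(\Omega,K,B)$, such that under every layer model:*

*(i) Algorithm 1 satisfies $E\,\mathcal E(f_T)\le C(1/T+\tau)$. Here $\tau=b^{-1/2}$ for batches of size $b$, or $\tau\le1$ is the query tolerance. Hence $\Omega$ is tractable.*

*(ii) Algorithm 2 satisfies $E\,\mathcal E(\hat f)\le Cn^{-1/2}$. It uses $O((p+k)n^{2q+2})$ elementary operations and evaluations of $g$.*

*The same bounds hold for the mean squared distance to the conditional Fréchet mean.*

**Remark 6 (Optimality).** Uniformly in $p$, the rate $n^{-1/2}$ cannot be improved once two anchors $a_1\neq a_2$ are joined by a geodesic. Let $X$ be uniform on the $p=\lceil\sqrt n\rceil$ coordinate vectors. Let $Y\in\{a_1,a_2\}$ equal $a_2$ with probability $t=1/(1+e^{-\theta^\top X})$, where $\theta\in\{\pm cp^{-1/2}\}^p$. By the triangle inequality, predicting $y$ costs an excess of at least $\{d(y,a_1)-t\,d(a_1,a_2)\}^2$. Changing one sign of $\theta$ gives Kullback–Leibler divergence $O(c^2n/p^2)=O(c^2)$. For small $c$, Assouad's lemma gives a lower bound of order $1/p$.

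Hardness arises when the mean stays fixed along part of a segment of distributions and then moves.

**Definition 7 (Plateau).** The space $\Omega$ has a *plateau of order* $\alpha\ge1$ if there are finitely supported $Q_0,Q_1$, a point $y_0$, and constants $t_*\in(0,1)$ and $c>0$ such that every $Q_t=(1-t)Q_0+tQ_1$ has a Fréchet mean and
$$\mathcal M(Q_t)=\{y_0\}\quad(0\le t<t_*),\qquad F_{Q_t}(y_0)-\min F_{Q_t}\ge c(t-t_*)^\alpha\quad(t_*<t\le t_*+c).$$

**Theorem 8.** *Let $\Omega$ have a plateau of order $\alpha$. There are a finite set $K$, a fixed list of anchors, and constants $B,c>0$ with the following property. For every large $r$, put $p=(r+1)^2$ and $\epsilon_r=cr^{-(4\alpha+1)}$. There is a family of layer models $\mathbb P_S$, indexed by $S\subset\{1,\dots,r\}$, such that:*

*(i) $O(r\epsilon_r^{-2})$ observations suffice to achieve $\mathcal E\le\epsilon_r$ with probability $2/3$ on the family.*

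*(ii) A learner that achieves this with $T$ queries of tolerance $\tau$ has $T/\tau^2\ge2^{r/2}$.*

*(iii) A learner that achieves this from observations in time $\mathcal T$ yields a distinguisher for LPN in dimension $r$ of size $\mathrm{poly}(r,\mathcal T)$. Here $\mathcal T$ also bounds the time needed to compute a prediction and its loss to inverse-polynomial accuracy.*

*In particular, $\Omega$ is not tractable, and accuracy $\epsilon$ requires $T/\tau^2\ge\exp(c'\epsilon^{-1/(4\alpha+1)})$ for small $\epsilon$.*

It remains to decide which spaces fall under which theorem. For manifolds, the criterion is the uniqueness assumption of Zhou, Iao and Müller (2026), imposed on every list of anchors.

**Assumption 1.** Every finitely supported probability measure on $\Omega$ has exactly one Fréchet mean.

**Lemma 9.** *A complete manifold is regular if it satisfies Assumption 1. Otherwise it has a plateau of order $3$.*

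Hadamard spaces always satisfy Assumption 1, but singularities create a second obstruction.

**Lemma 10.** *A polyhedral Hadamard space that is not isometric to a convex subset of Euclidean space has a plateau of order $2$.*

Together these give the main result.

**Theorem 11 (Dichotomy).**

*(a) A complete manifold is tractable if and only if it satisfies Assumption 1.*

*(b) A polyhedral Hadamard space is tractable if and only if it is isometric to a convex subset of Euclidean space.*

*In the tractable cases the guarantees of Theorem 5 hold. In all other cases the conclusions of Theorem 8 hold with $\alpha=3$. Accuracy $\epsilon$ then requires $T/\tau^2\ge\exp(c\epsilon^{-1/13})$, and no polynomial-time learner exists if LPN is hard.*

On manifolds, the same boundary is visible in the E2M loss itself. Identify a weight vector with the corresponding measure on the anchors. If the output has law $v$ on the anchors, the loss of weights $w$ is $L_v(w)=F_v(\mu(w))$, and its optimal value is $\min F_v$.

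**Proposition 12.** *If $\Omega$ is regular, there is $c=c(\Omega,K)>0$ such that, for all anchors in $K$ and all $v,w$,*
$$\frac{d}{dt}\Big|_{t=0}L_v\big(w+t(v-w)\big)\le-c\,\{L_v(w)-\min F_v\}.$$
*Thus every stationary point on the simplex is globally optimal. If a complete manifold violates Assumption 1, then some $L_v$ has a nonoptimal stationary point in the open simplex, near which $\mu$ is single-valued and smooth.*

## 6 Applications to Common Output Spaces

The transport geometries are not covered by Theorem 11, but the two criteria can be checked directly.

**Proposition 13.** *The SPD matrices with the BW metric form a regular space. For $l\ge2$, the space $\mathcal W_2(\mathbb R^l)$ has a plateau of order $1$.*

Table 1 collects the consequences. Every compact manifold without boundary is intractable, since a regular space is not compact.

| Output space | Curvature | Complexity $T/\tau^2$ |
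|---|---|---|
| Euclidean convex sets, such as graph Laplacians or SPD matrices with a power metric | zero | $O(\epsilon^{-3})$ |
| Hyperbolic space; SPD matrices with the affine-invariant metric | nonpositive | $O(\epsilon^{-3})$ |
| SPD matrices with the BW metric | nonnegative | $O(\epsilon^{-3})$ |
| Branching trees, open books, phylogenetic tree space | nonpositive | $\ge\exp(c\epsilon^{-1/9})$ |
| Spheres, tori, rotation groups and all other closed manifolds | any | $\ge\exp(c\epsilon^{-1/13})$ |
| $\mathcal W_2(\mathbb R^l)$, $l\ge2$ | nonnegative | $\ge\exp(c\epsilon^{-1/5})$ |

*Table 1: Query complexity of reaching excess risk $\epsilon$ in the layer model.*

## 7 Discussion

On a complete manifold, uniqueness of weighted means is exactly what efficient learning requires. In singular spaces even nonpositive curvature is not enough. Unless LPN is easy, the stationarity guarantee for E2M therefore cannot be upgraded to a polynomial-time risk guarantee valid in all Hadamard spaces. No change of architecture or regularizer avoids this. The hard instances have conditional laws that oscillate with the input while the mean stays simple, so assumptions on the whole conditional law have real computational content.

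The results have several limits. The constants in Theorem 5 come from compactness and are not explicit, so their dependence on curvature and output dimension remains open. The upper bounds concern Algorithms 1 and 2, and not Adam applied to the original network. The lower bounds are worst-case over designs and noise, and on a manifold they use outputs spread widely enough to create a spurious critical point. We have not tried to optimize their exponents.

## Appendix A. Proofs

In A.1 and A.2, the constants $c,C>0$ depend only on $\Omega$ with its coordinates, $K$ and $B$. They may change from line to line.

### A.1 Proof of Lemma 4

Let $\mathcal P$ be the weakly compact set of probability measures on $K$. Put $G_P=\nabla F_P$ and $H_P=\nabla^2F_P$. By (R1), $F_P(y)$, $G_P(y)$ and $H_P(y)$ are jointly continuous in $(y,P)$.

**Step 1: uniform bounds.** Fix $y,z$ and $P\in\mathcal P$. By Carathéodory's theorem, some finitely supported measure has the same values of $G_P(y)$, $H_P(y)$ and $F_P(z)-F_P(y)$. Hence (R2) holds for all $P\in\mathcal P$. By (R3), $F_P$ attains its infimum in $K'$. So $\mu(P)\in K'$ exists and is unique, and by compactness it is continuous in $P$.

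The matrices $H_P(\mu(P))$ are therefore uniformly positive definite. By uniform continuity there are $c_0,r_0>0$ with $H_P(y)\succeq c_0I$ whenever $y\in K'$ and $|y-\mu(P)|\le r_0$. For such $y$,
$$\langle G_P(y),y-\mu(P)\rangle\ge c_0|y-\mu(P)|^2. \tag{1}$$
On the compact set of pairs with $|y-\mu(P)|\ge r_0$, both $|G_P(y)|$ and $F_P(y)-\min F_P$ are positive, hence bounded below. With Taylor's formula this gives, uniformly on $K'\times\mathcal P$,
$$|G_P(y)|^2\asymp F_P(y)-\min F_P\asymp|y-\mu(P)|^2. \tag{2}$$

**Step 2: a common descent direction.** We construct a continuous matrix function $A$ on $K'\times\mathcal P$ such that
$$\langle G_P(y),A(y,Q)G_Q(y)\rangle\ge|y-\mu(Q)|^2\quad\text{whenever }\mu(P)=\mu(Q). \tag{3}$$
The condition is convex in $A(y,Q)$. By a partition of unity, it suffices to find a constant matrix that works near each point $(\bar y,\bar Q)$.

Suppose first that $\bar y=\mu(\bar Q)$, and take $A_0=H_{\bar Q}(\bar y)^{-1}$. Integrating $H_Q$ along the segment from $\mu(Q)$ to $y$ shows that, for any $\varepsilon>0$,
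$$|A_0G_Q(y)-(y-\mu(Q))|\le\varepsilon|y-\mu(Q)|$$
on a neighborhood of $(\bar y,\bar Q)$. By (1) and (2), the left side of (3) is then at least $(c_0-C\varepsilon)|y-\mu(Q)|^2$. A multiple of $A_0$ works.

Suppose next that $\bar y\ne\mu(\bar Q)$. The set
$$\mathcal P_0=\{P:\mu(P)=\mu(\bar Q)\}=\{P:G_P(\mu(\bar Q))=0\}$$
is compact and convex. So is its image under $P\mapsto G_P(\bar y)$, and by (R2) this image does not contain $0$. Let $v$ be its point of least norm, and take $A_0=vG_{\bar Q}(\bar y)^\top$. For $P\in\mathcal P_0$,
$$\langle G_P(\bar y),A_0G_{\bar Q}(\bar y)\rangle\ge|v|^2|G_{\bar Q}(\bar y)|^2>0 .$$
Half of this bound persists for all $(y,Q)$ near $(\bar y,\bar Q)$ and all $P$ with $\mu(P)=\mu(Q)$. Otherwise a weak limit of offending measures would lie in $\mathcal P_0$ and contradict it. Again a multiple of $A_0$ works.

**Step 3: polynomial dependence on $Q$.** By the Stone–Weierstrass theorem, $A$ is a uniform limit of finite sums
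$$\tilde A(y,Q)=\sum_lA_l\,e^{\nu_l^\top y}\prod_{i=1}^N\int\phi_{li}\,dQ,$$
with matrices $A_l$, vectors $\nu_l$ and continuous functions $\phi_{li}$ on $K$. Shorter products are padded with $\phi=1$. By (2), replacing $A$ with $\tilde A$ changes the left side of (3) by at most $C\|A-\tilde A\|\,|y-\mu(Q)|^2$. So one fixed approximation, multiplied by a constant, satisfies
$$\langle G_P(y),\tilde A(y,Q)G_Q(y)\rangle\ge F_P(y)-\min F_P\quad\text{whenever }\mu(P)=\mu(Q). \tag{4}$$
This $\tilde A$ depends only on $\Omega$ and $K$.

**Step 4: representation by features.** Put $u_j(x)=e^{\theta_j^\top x+\beta_j}$ and $Z(x)=k^{-1}\sum_ju_j(x)\ge e^{-2B}$. With $z=(x,y)$, define
$$h(x,y)=C_1e^{-|z|^2/2}Z(x)^{N+1}\,\tilde A(y,W_x)G_{W_x}(y).$$
Choose $C_1$ so that the scalar prefactor is at least $1$ for $|x|\le1$ and $y\in K'$. Then (4), with $P=P_x$ and $Q=W_x$, gives the inequality of the lemma.

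Let $J,J_1,\dots,J_N$ be independent uniform indices. Set
$$\zeta_l=\Big(\theta_J+\sum_i\theta_{J_i},\ \nu_l\Big),\qquad \lambda_l=e^{\beta_J+\sum_i\beta_{J_i}}\prod_i\phi_{li}(a_{J_i}).$$
Since $Z(x)\int\phi\,dW_x=E[u_J(x)\phi(a_J)]$,
$$h(x,y)=C_1\sum_lE\big[\lambda_l\,e^{|\zeta_l|^2/2}\,e^{-|z-\zeta_l|^2/2}A_l\,g(y,a_J)\big].$$
Now $e^{-|z-\zeta|^2/2}=2E[\cos(\omega^\top z+\varphi)\cos(\omega^\top\zeta+\varphi)]$. Hence $h=E_\Xi[U_\Xi\Phi_\Xi]$ with
$$U_\Xi=2C_1\sum_lA_l\,E_{J_1,\dots,J_N}\big[\lambda_l\,e^{|\zeta_l|^2/2}\cos(\omega^\top\zeta_l+\varphi)\big].$$
Both $|\zeta_l|$ and $|\lambda_l|$ are bounded independently of $p$ and $k$, so $\|U_\Xi\|\le C$. Finally,
$$\mathcal E(f)\le E\langle g(f(X),Y),h(X,f(X))\rangle=E_\Xi\langle U_\Xi,\Gamma_\Xi(f)\rangle\le C\,E_\Xi\|\Gamma_\Xi(f)\|. \tag{5}$$
∎

### A.2 Proof of Theorem 5

**Part (i).** Write $\Gamma_t=\Gamma_{\Xi_t}(f_{t-1})$. Since $g$ is bounded on $K'\times K$, both methods of estimation give $\|\hat\Gamma_t\|\le C$ and $E\|\hat\Gamma_t-\Gamma_t\|^2\le C\tau^2$.

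For small $\eta$, each update stays in a fixed compact convex neighborhood of $K'$ in $\Omega$ before $\pi$ is applied. The Hessians of $d^2(\cdot,a)$, $a\in K$, are bounded there. By (R3) and Taylor's formula,
$$R(f_t)\le R(f_{t-1})-\eta\langle\Gamma_t,\hat\Gamma_t\rangle+C\eta^2\|\hat\Gamma_t\|^2 .$$
If also $C\eta\le1/2$, this gives
$$R(f_t)\le R(f_{t-1})-\tfrac\eta2\|\Gamma_t\|^2+\tfrac\eta2\|\hat\Gamma_t-\Gamma_t\|^2 .$$
Put $e_t=E\,\mathcal E(f_t)$. As $\Xi_t$ is independent of $f_{t-1}$, (5) and Jensen's inequality yield
$$e_t\le e_{t-1}-c\,e_{t-1}^2+C\tau^2 .$$

Let $\bar e=\tau\sqrt{2C/c}$. If $e_{t-1}\ge\bar e$, then $e_t\le e_{t-1}-ce_{t-1}^2/2$, and so $1/e_t\ge1/e_{t-1}+c/2$. If this holds at every step, then $e_T\le2/(cT)$. Otherwise take the last $t<T$ with $e_t<\bar e$. Then $e_T\le e_{t+1}\le\bar e+C\tau^2$. This proves the bound, and Markov's inequality gives tractability.

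**Part (ii).** Let $\mathcal H$ be the Hilbert space of square-integrable matrix functions of $\Xi$. Define $\Psi(x,y,a)\in\mathcal H$ by $\Xi\mapsto g(y,a)\Phi_\Xi(x,y)^\top$. Its inner products are given by $\kappa$. Put $\Lambda_t=\sum_{i\le t}\Psi(X_i,f_i(X_i),Y_i)$, so that $s_t=\langle\Lambda_{t-1},\Psi\rangle$.

Fix $t$ and $x$. Then $s_t(x,y,a)=\langle v(y),g(y,a)\rangle$ for a continuous function $v$. For a probability vector $\lambda$ on $\mathcal A$, put $\psi_a(\lambda)=s_t(x,\mu(\lambda),a)$. The first-order condition for $\mu(\lambda)$ gives $\sum_a\lambda_a\psi_a(\lambda)=0$. By Brouwer's theorem, the map
$$\lambda_a\mapsto\frac{\lambda_a+\psi_a^+(\lambda)}{1+\sum_{a'}\psi_{a'}^+(\lambda)}$$
has a fixed point. There $\psi_a^+=\lambda_a\sum_{a'}\psi_{a'}^+$. Multiplying by $\psi_a$ and summing gives $\sum_a(\psi_a^+)^2=0$. Thus some $y\in K'$ has $s_t(x,y,a)\le0$ for all $a\in\mathcal A$.

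The function $s_t$ is $Cn$-Lipschitz in $(y,a)$, and both nets have mesh $1/n$. It follows that $s_t(x,f_t(x),a)\le C$ for all $a\in K$. Hence $\|\Lambda_t\|_{\mathcal H}^2\le\|\Lambda_{t-1}\|_{\mathcal H}^2+C$, and $\|\Lambda_n\|_{\mathcal H}\le C\sqrt n$. Since $(X_t,Y_t)$ is independent of $f_t$, (5) gives
$$\sum_{t=1}^nE\,\mathcal E(f_t)\le E\langle U,\Lambda_n\rangle_{\mathcal H}\le C\sqrt n .$$
Each round evaluates the kernel $O(n^{2q+1})$ times, at cost $O(p+k)$ each.

For the last assertion, (R1) gives $d^2(y,z)\le C|y-z|^2$ on $K'$. By (2), $E\,d^2(f(X),\mu(P_X))\le C\mathcal E(f)$. ∎

### A.3 Proof of Theorem 8

**The family.** The anchors are the atoms of $Q_0$ followed by those of $Q_1$, and $K$ is their union. Put
$$\lambda=\tfrac12\min(t_*,1-t_*),\qquad\gamma=\frac{\lambda}{2(r+1)^2},\qquad\delta=\frac{\gamma}{2r^2},\qquad\bar t=t_*+\delta-\gamma .$$
Then $t_*-\lambda\le\bar t<t_*$. Let $\xi$ be uniform on $\{0,1\}^r$, set $\xi_0=1$, and let
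$$X=(\xi_i\xi_j)_{0\le i,j\le r}/(r+1).$$
Then $|X|\le1$, and $X$ determines $\xi$. For a set $S$, put $s=\lfloor|S|/2\rfloor$ and
$$N=\sum_{j\in S}\xi_j-s,\qquad\psi_S(\xi)=(-1)^N(1-N^2/r^2).$$
Under $\mathbb P_S$, the law of $Y$ given $\xi$ is $Q_{t(\xi)}$, where $t(\xi)=\bar t+\gamma\psi_S(\xi)$. We have $\psi_S=1$ if $N=0$, and $|\psi_S|\le1-r^{-2}$ otherwise. Therefore
$$t(\xi)=t_*+\delta\ \text{ if }N=0,\qquad 0\le t(\xi)\le t_*-\delta\ \text{ if }N\ne0. \tag{6}$$

**The layer model holds.** Let $v=(-s,\mathbf 1_S)\in\mathbb R^{r+1}$ and $\theta=-v\otimes v/(r+1)^2$. Then $|\theta|\le1$ and $\theta^\top X=-N^2/(r+1)^3$. Give each atom $a$ of $Q_0$ the logit $\log Q_0\{a\}$. Give each atom $a$ of $Q_1$ the logit
$$\log Q_1\{a\}+\operatorname{logit}(t_*+\delta)+\theta^\top x .$$
These parameters are bounded independently of $r$. They give $W_X=Q_{t'}$ with
$$\operatorname{logit}t'=\operatorname{logit}(t_*+\delta)-N^2/(r+1)^3 .$$
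If $N=0$, then $W_X=P_X$. If $N\ne0$, then $t'<t_*$ for large $r$, because $\delta=O(r^{-4})$. In that case (6) gives $\mathcal M(W_X)=\{y_0\}=\mathcal M(P_X)$.

**Part (i).** Let $D=\max_{a\in K}d(y_0,a)>0$. A point farther than $2D$ from $y_0$ is farther than $D$ from every point of $K$. So the means of all $Q_t$ lie within $2D$ of $y_0$. Choose one Bayes predictor for each $S$. These $2^r$ predictors have losses bounded by $9D^2$. Hoeffding's inequality and a union bound show that minimizing the empirical risk over them proves (i).

**Learning implies testing.** Let $\mathbb P_\circ$ be the law under which $Y\sim Q_{\bar t}$ independently of $X$. For a predictor $f$ define
$$\phi_f(x,a)=\frac{d^2(y_0,a)-\min\{d^2(f(x),a),9D^2\}}{9D^2}\in[-1,1].$$
If $d(f(x),y_0)\le2D$, the truncation is inactive. Otherwise $\phi_f(x,\cdot)\le0$ on $K$. Since $y_0$ is the mean of $Q_{\bar t}$, it follows that $E_\circ\phi_f\le0$ for every $f$.

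The number $s$ is a mode of the binomial law of $\sum_{j\in S}\xi_j$, so $N=0$ has probability at least $1/(r+1)$. Under $\mathbb P_S$, the constant predictor $y_0$ thus has excess risk at least a constant times $\delta^\alpha/(r+1)$. Choose the constant in $\epsilon_r$ so that this is at least $2\epsilon_r$. Then
$$E_\circ\phi_f\le0\ \text{ always},\qquad E_S\phi_f\ge\frac{\epsilon_r}{9D^2}\ \text{ if }\mathcal E(f)\le\epsilon_r\text{ under }\mathbb P_S. \tag{7}$$

**Simulation from noisy parities.** We generate an observation from $\mathbb P_S$ out of one LPN example $(\xi',L)$, using $s$ but not $S$. Define
$$c_0(\xi)=\tfrac12\sum_{j=1}^r\xi_j-s,\qquad c_j(\xi)=-\xi_j/2\quad(j\ge1),\qquad\rho_{ij}(\xi)=\mathbf 1\{i=j=0\}-\frac{c_i(\xi)c_j(\xi)}{r^2}.$$
Then $|\rho_{ij}|\le1$. Let $\sigma_j=-1$ for $j\in S$ and $\sigma_j=1$ otherwise, including $j=0$. Since $N=\sum_{j=0}^rc_j\sigma_j$,
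$$\psi_S(\xi)=(-1)^s\chi_S(\xi)\sum_{i,j=0}^r\rho_{ij}(\xi)\sigma_i\sigma_j. \tag{8}$$

Draw $I,J$ independently and uniformly from $\{0,\dots,r\}$. With $e_j$ the coordinate vectors and $e_0=0$, set
$$\xi=\xi'\oplus e_I\oplus e_J,\qquad L'=(-1)^s\rho_{IJ}(\xi)L .$$
Form $X$ from $\xi$ and draw $Y\sim Q_{\bar t+\lambda L'}$. The index lies in $[0,1]$.

The vector $\xi$ is uniform and independent of $(I,J)$, and
$$E[L\mid\xi,I,J]=\chi_S(\xi')/2=\sigma_I\sigma_J\chi_S(\xi)/2 .$$
By (8), $E[\lambda L'\mid\xi]=\gamma\psi_S(\xi)$. As $Q_t$ is affine in $t$, the pair $(X,Y)$ has law exactly $\mathbb P_S$. If $L$ is instead an independent fair sign, the same procedure gives $\mathbb P_\circ$.

**Part (ii).** Consider the sets with $|S|=\lfloor r/2\rfloor$. There are at least $2^r/(r+1)$ of them, and they share one simulation. For a query $\phi$, let $\tilde\phi(\xi',L)$ be the conditional expectation of $\phi(X,Y)$ in the simulation. Put $u(\xi')=\{\tilde\phi(\xi',1)-\tilde\phi(\xi',-1)\}/2$, so that $|u|\le1$. Then $E_S\phi-E_\circ\phi=\frac12E[\chi_Su]$, and Parseval's identity gives
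$$\sum_S(E_S\phi-E_\circ\phi)^2\le1. \tag{9}$$

Let the oracle answer $E_\circ\phi$ whenever that answer is valid. Fix the learner's random seed and consider the run in which every answer is $E_\circ\phi$. By (9), this run is invalid for at most $T/\tau^2$ sets. By (7) and (9), its output succeeds for at most $81D^4/\epsilon_r^2$ sets. Averaging over the seed gives
$$\frac23\cdot\frac{2^r}{r+1}\le\frac{T}{\tau^2}+\frac{81D^4}{\epsilon_r^2},$$
which implies (ii) for large $r$.

**Part (iii).** For each $s\in\{0,\dots,\lfloor r/2\rfloor\}$, run the learner on simulated observations. Estimate $E\phi_f$ for its output $f$ from $O(\epsilon_r^{-2}\log r)$ fresh ones. With probability $0.99$, all estimates are accurate to $\epsilon_r/(27D^2)$. Declare that a parity is present if some estimate exceeds $\epsilon_r/(18D^2)$.

By (7), this happens with probability at most $0.01$ for random labels, and at least $0.65$ for any hidden $S$. The fixed real numbers in the simulation are needed to only $O(\log(r\mathcal T))$ bits and can be built into the circuit.

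The final assertion follows by taking the largest $r$ with $\epsilon_r\ge\epsilon$. ∎

### A.4 Proof of Lemma 9

Call $y$ *balanced* for a finitely supported $P$ if no atom lies in the cut locus of $y$ and $\nabla F_P(y)=-2\int\log_ya\,P(da)=0$. Consider the property

> (B) Every balanced point is a Fréchet mean.

We show that Assumption 1 implies (B), that (B) implies regularity, and that failure of (B) produces a plateau. Regular spaces satisfy Assumption 1 by Step 1 of A.1, so this proves the lemma.

We use one elementary fact repeatedly. For $P=(1-t)\delta_y+t\delta_z$, the minimum of $F_P$ is $t(1-t)d^2(y,z)$. It is attained at fraction $t$ along any minimizing geodesic from $y$ to $z$.

**Step 1: Assumption 1 implies (B).** By that fact, minimizing geodesics are unique. So $\log_y:\Omega\to T_y\Omega$ is defined everywhere and vanishes only at $y$. It is continuous, because limits of minimizing geodesics are minimizing.

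Let $y$ be balanced for $P$, and fix $\varepsilon>0$. Let $\mathbb B\subset T_y\Omega$ be a closed ball about $0$ with radius below the injectivity radius at $y$. For $(t,v)\in[0,1]\times\mathbb B$, let $z(t,v)$ minimize $tF_P+\varepsilon d^2(\cdot,\exp_yv)$. This minimizer is unique and stays in a compact set, so it is continuous in $(t,v)$. If $z(t,v)=y$, the first-order condition reads $-2\varepsilon v=0$.

The maps $v\mapsto\log_yz(t,v)$ therefore have no zero on $\partial\mathbb B$, and at $t=0$ the map is the identity. By homotopy invariance of the Brouwer degree there is a zero at $t=1$, and it must be $v=0$. So $y$ minimizes $F_P+\varepsilon d^2(\cdot,y)$. Letting $\varepsilon\to0$ proves (B).

**Step 2: (B) implies regularity.** Suppose a unit-speed geodesic $\gamma$ has finite cut time $l$, and put $y=\gamma(l/2)$. Since $y$ is interior to a minimizing geodesic, neither $\gamma(0)$ nor $\gamma(l)$ lies in its cut locus. Hence, for some $l'>l$, the point $\gamma(l')$ still precedes the cut point of $y$ along $\gamma$. With $t=l/(2l')$, the point $y$ is balanced for $P=(1-t)\delta_{\gamma(0)}+t\delta_{\gamma(l')}$. But
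$$F_P(y)=t(1-t)l'^2>t(1-t)d^2(\gamma(0),\gamma(l'))=\min F_P,$$
contradicting (B). So there are no cut points. Any exponential map $\exp_o$ is then a diffeomorphism from $\mathbb R^q$, and $d^2$ is smooth. This is (R1).

For (R3), let $K$ lie within distance $\rho$ of $o$. Put $\pi(y)=y$ if $d(o,y)\le2\rho$, and $\pi(y)=o$ otherwise.

For (R2), let $y$ be critical for $P=\sum_jw_j\delta_{a_j}$. Put $a_j'=\exp_y(2\log_ya_j)$ and $P'=\sum_jw_j\delta_{a_j'}$. Then $y$ is balanced for $P'$, so it minimizes $F_{P'}$. For $z\in\Omega$, let $\nu_j=(\delta_z+\delta_{a_j'})/2$. Since $a_j$ is the midpoint of $y$ and $a_j'$,
$$d^2(z,a_j)-d^2(y,a_j)=\tfrac12\{d^2(z,a_j')-d^2(y,a_j')\}+2\{F_{\nu_j}(a_j)-\min F_{\nu_j}\}.$$
Summing with weights $w_j$ gives
$$F_P(z)-F_P(y)\ge2\sum_jw_j\{F_{\nu_j}(a_j)-\min F_{\nu_j}\}.$$

The gradient of $F_{\nu_j}$ at $a_j$ is $\log_{a_j}y-\log_{a_j}z$. It is nonzero for $z\ne y$, so $y$ is the unique minimizer of $F_P$. For $z$ near $y$, this gradient has norm at least $c\,d(y,z)$, while the Hessian of $F_{\nu_j}$ is uniformly bounded near $a_j$. One short gradient step then gives $F_{\nu_j}(a_j)-\min F_{\nu_j}\ge c'd^2(y,z)$. Thus $F_P$ grows quadratically at $y$, and its Hessian there is positive definite.

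**Step 3: failure of (B) gives a plateau.** Let $y_0$ be balanced for $Q_1$ without being a mean, and put $Q_0=\delta_{y_0}$. Define
$$s_*=\sup_{z\ne y_0}\frac{F_{Q_1}(y_0)-F_{Q_1}(z)}{d^2(y_0,z)}.$$
This is positive. It is finite because $F_{Q_1}$ is nonnegative and has a smooth critical point at $y_0$. For $t>0$,
$$F_{Q_t}=t\{F_{Q_1}+s\,d^2(\cdot,y_0)\},\qquad s=(1-t)/t .$$
Let $t_*=1/(1+s_*)$. If $t<t_*$, then $s>s_*$ and $y_0$ is the unique mean.

If $t>t_*$, write $s=s_*-u$, where $u\ge t-t_*$. If the supremum is attained at some $z$, then $F_{Q_t}(y_0)-F_{Q_t}(z)=tu\,d^2(y_0,z)$, which suffices. Otherwise a maximizing sequence tends to $y_0$, since the ratio is negative outside a compact set. Then some unit vector $v$ has $\frac12\operatorname{Hess}F_{Q_1}(v,v)=-s_*$ at $y_0$. For small $h>0$,
$$F_{Q_t}(y_0)-F_{Q_t}(\exp_{y_0}hv)\ge t(uh^2-Ch^3).$$
For $t$ near $t_*$, the choice $h=u/(2C)$ gives a lower bound of order $(t-t_*)^3$. ∎

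### A.5 Proof of Lemma 10

We use three standard facts, with curvature understood in the sense of Alexandrov.

1. A point interior to a $j$-dimensional cell has a neighborhood isometric to a ball about the origin of $\mathbb R^j\times C(\Sigma)$. Here $C(\Sigma)$ is the Euclidean cone, with vertex $o$, over the compact link $\Sigma$ of the cell. Distances between components of $\Sigma$ are infinite (Bridson and Haefliger, 1999, Chapter I.7).
2. A complete length space of locally nonnegative curvature has globally nonnegative curvature (Burago, Burago and Ivanov, 2001, Section 10.3). If it is also Hadamard, it is isometric to a convex subset of a Hilbert space (Alexander, Kapovitch and Petrunin, 2024).
3. If $C(\Sigma)\setminus\{o\}$ has locally nonnegative curvature and $\operatorname{diam}\Sigma\le\pi$, then $C(\Sigma)$ has nonnegative curvature (Burago, Burago and Ivanov, 2001, Sections 4.7 and 10.2).

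Since $\Omega$ is finite-dimensional and is not a Euclidean convex set, Fact 2 gives a point with no neighborhood of nonnegative curvature. Choose one interior to a cell of the largest possible dimension. Nearby points off that cell are interior to cells of higher dimension. So $C(\Sigma)\setminus\{o\}$ has locally nonnegative curvature, while $C(\Sigma)$ does not. By Fact 3, $\operatorname{diam}\Sigma>\pi$. Moreover $\Sigma$ is not a two-point set, whose cone is a line.

It follows that there are distinct $\xi_1,\xi_2,\xi_3\in\Sigma$ with $d_\Sigma(\xi_1,\xi_2)>\pi$ and $d_\Sigma(\xi_1,\xi_3)>\pi$. Indeed, start from two points more than $\pi$ apart. If one of them is not isolated, call it $\xi_2$ and take $\xi_3$ close to it. If both are isolated, take any third point.

For small $h$, the closed ball of radius $h$ in $\{0\}\times C(\Sigma)$ is a closed convex subset of $\Omega$. It therefore contains the mean of any measure it supports. Put $a_i=(h,\xi_i)$ and
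$$\nu_u=u\delta_{a_1}+\tfrac{1-u}2(\delta_{a_2}+\delta_{a_3}).$$
With $\alpha_i=\min\{\pi,d_\Sigma(\xi,\xi_i)\}$, the cone metric gives
$$F_{\nu_u}(\rho,\xi)-F_{\nu_u}(o)=\rho^2-2\rho hM_u(\xi),\qquad M_u(\xi)=u\cos\alpha_1+\tfrac{1-u}2(\cos\alpha_2+\cos\alpha_3).$$

On an open neighborhood of $\xi_1$ we have $\alpha_2=\alpha_3=\pi$, so $M_u\le2u-1$ there. For $\xi\ne\xi_1$ and $i\in\{2,3\}$, the triangle inequality gives $\alpha_1+\alpha_i\ge\pi$, with equality only if $\xi=\xi_i$. Hence $M_{1/2}(\xi)<0$. By compactness there is $u_0\in(0,1/2)$ with $M_u\le0$ on $\Sigma$ for all $u\in[u_0,1/2]$. For these $u$ the unique mean is $o$.

For $u>1/2$, the point $(h(2u-1),\xi_1)$ improves on $o$ by $h^2(2u-1)^2$. Thus $Q_0=\nu_{u_0}$ and $Q_1=\nu_1$ give a plateau of order $2$. ∎

### A.6 Proof of Theorem 11

Part (a) follows from Lemma 9 and Theorems 5 and 8. For a convex subset of $\mathbb R^q$, apply Theorem 5 in $\mathbb R^q$ and project the predictions onto the convex hull of $K$. Fréchet means are the same in both spaces, and projection does not increase the loss. The remaining polyhedral spaces are covered by Lemma 10 and Theorem 8, since a plateau of order $2$ also has order $3$. ∎

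### A.7 Proof of Proposition 12

In a regular space, apply the implicit function theorem to $G_w(\mu(w))=0$. The derivative of $\mu$ in the direction $v-w$ is $-H_w^{-1}G_v$, evaluated at $\mu(w)$. So the derivative of $L_v$ is
$$-G_v^\top H_w^{-1}G_v\le-c|G_v|^2,$$
and (2) gives the claim.

If Assumption 1 fails, use the measures of Step 3 in A.4. Take as anchors $y_0$ and the atoms of $Q_1$, and set $v=Q_1$ and $w=Q_t$ with $0<t<t_*$. Then $y_0$ is the unique mean of $w$, with Hessian at least $2t(s-s_*)I$. Means of nearby weights are close to $y_0$, so by the implicit function theorem they are unique and smooth in the weights. Since $\nabla F_v(y_0)=0$, the chain rule shows that $w$ is stationary. Yet $L_v(w)=F_v(y_0)>\min F_v$. ∎

### A.8 Proof of Proposition 13

**The BW metric.** Use matrix entries as coordinates, so that (R1) holds. Strict concavity of $M\mapsto\operatorname{tr}M^{1/2}$ is classical (see Bhatia, Jain and Lim, 2019). In an eigenbasis of $M$, its second derivative in a symmetric direction $V\ne0$ is
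$$-\sum_{i,j}\frac{V_{ij}^2}{2\sqrt{\lambda_i\lambda_j}\,(\sqrt{\lambda_i}+\sqrt{\lambda_j})}<0 .$$
So every $F_P$ has a positive-definite Hessian everywhere, which gives (R2).

For (R3), choose $0<\lambda_-\le\lambda_+$ with $K\subset K'=\{\lambda_-I\preceq a\preceq\lambda_+I\}$. Let $\pi$ clip eigenvalues to $[\lambda_-,\lambda_+]$; eigenvalue clipping is also used by Altschuler et al. (2021). We have
$$g(y,a)=I-y^{-1/2}(y^{1/2}ay^{1/2})^{1/2}y^{-1/2}.$$
For $a\in K$, operator monotonicity of the square root gives
$$\sqrt{\lambda_-}\,y^{1/2}\preceq(y^{1/2}ay^{1/2})^{1/2}\preceq\sqrt{\lambda_+}\,y^{1/2}.$$
Hence the derivative of $d^2(y,a)$ with respect to an eigenvalue $\lambda$ of $y$, with eigenvectors fixed, lies between $1-\sqrt{\lambda_+/\lambda}$ and $1-\sqrt{\lambda_-/\lambda}$. Clipping the eigenvalues one at a time therefore never increases the distance.

**Wasserstein space.** For $z\in\mathbb R^l$ write $[z]=(\delta_z+\delta_{-z})/2$. Let $y_0=[e_1]$ and $Q_0=\delta_{y_0}$. Let $Q_1$ put mass $1/2$ on each of $[e_1+2e_2]$ and $[e_1-2e_2]$. Every distribution $\nu$ satisfies
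$$d^2(\nu,[z])\ge\int\min(|u-z|^2,|u+z|^2)\,\nu(du)=\int d^2([u],[z])\,\nu(du). \tag{10}$$
So $F_{Q_t}(\nu)\ge\int F_{Q_t}([u])\,\nu(du)$. Up to a constant depending only on $t$,
$$F_{Q_t}([u])=\min\big\{|u|^2-2|u_1|,\ \ |u|^2-2(1-t)|u_1|-4t|u_2|\big\}.$$
The two expressions have minima $-1$ and $-1+2t-5t^2$. In particular, every $Q_t$ has a mean of the form $[u]$.

For $0<t<2/5$, any mean $\nu$ must be supported on $\{\pm e_1\}$ and attain equality in (10) for $z=e_1$. This forces $\nu=y_0$. For $t>2/5$,
$$F_{Q_t}(y_0)-\min F_{Q_t}=5t(t-2/5)\ge2(t-2/5).$$
This is a plateau of order $1$. ∎

## References

B. Afsari (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.

A. Ahidar-Coutrix, T. Le Gouic and Q. Paris (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields* 177.

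S. Alexander, V. Kapovitch and A. Petrunin (2024). *Alexandrov Geometry: Foundations*. AMS.

J. Altschuler, S. Chewi, P. Gerber and A. Stromme (2021). Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. *NeurIPS*.

R. Bhatia, T. Jain and Y. Lim (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.

L. Billera, S. Holmes and K. Vogtmann (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

A. Blum, A. Kalai and H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50.

M. Bridson and A. Haefliger (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

D. Burago, Y. Burago and S. Ivanov (2001). *A Course in Metric Geometry*. AMS.

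S. Chen, F. Koehler, A. Moitra and M. Yau (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.

I. Diakonikolas and D. Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*; arXiv:2012.09720.

I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

T. Hotz et al. (2013). Sticky central limit theorems on open books. *Ann. Appl. Probab.* 23.

S. Huckemann and A. Lytchak (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

S. I. Iao, Y. Zhou and H.-G. Müller (2025). Deep Fréchet regression. *J. Amer. Statist. Assoc.*

S. Kakade, A. Kalai, V. Kanade and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

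M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

K. Kim, Y. Chen and P. Dubey (2025). DFNN: a deep Fréchet neural network framework for learning metric-space-valued responses. arXiv:2510.17072.

M. Matabuena, X. Luo and O. H. Madrid Padilla (2026). Deep learning for random objects in metric spaces: beyond manifold assumptions. arXiv:2610.31328.

R. Nasser and S. Tiegel (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*; arXiv:2201.09818.

A. Nitanda and T. Suzuki (2018). Functional gradient boosting based on residual network perception. *ICML*.

S. Ohta (2012). Barycenters in Alexandrov spaces of curvature bounded below. *Adv. Geom.* 12.

A. Petersen and H.-G. Müller (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.

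C. Schötz (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat.* 16.

K.-T. Sturm (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

D. Tran, B. Eltzner and S. Huckemann (2021). Smeariness begets finite sample smeariness. arXiv:2103.00469.

V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.

Yamin Zhou and C. A. Uribe (2026). Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097.

Yidong Zhou, S. I. Iao and H.-G. Müller (2026). End-to-end deep learning for predicting metric space-valued outputs. *J. Mach. Learn. Res.* 27; arXiv:2509.23544.
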